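# Min-sum clustering under approximation stability without the 1/α loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering instance has the $(1+\alpha,\epsilon)$-property if all of its $(1+\alpha)$-approximate solutions are $\epsilon$-close to an unknown target. For the min-sum objective with any number of clusters, Balcan and Braverman [4] use this property to compute $O(\log\log n)$ clusterings, one of which has error $O(\epsilon/\alpha)$.

We reduce the error to $(1+\delta)\epsilon$ as soon as a *single* target cluster has $(1+\delta)\epsilon n$ points. The other clusters may have any number and any sizes. For fixed $\alpha,\epsilon,\delta$ the list still has length $O(\log\log n)$, and it has constant length if the optimal value is known to within a factor of two. If all but a constant number of target clusters have more than $\epsilon n$ points, we compute one clustering of error $\epsilon$.

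We also prove two lower bounds. The size threshold is sharp: with a cluster of only $(1-\delta)\epsilon n$ points, even polynomially long lists have error $\Omega(\delta\epsilon/\alpha)$, unless NP = RP. Above the threshold a list is still necessary: a single output has error $\Omega(\epsilon/\alpha)$, unless P = NP.

## 1 Introduction

A clustering objective is often a stand-in for a correct partition that we cannot observe. Approximating the objective is then useful only if nearly optimal solutions resemble that partition. Balcan, Blum and Gupta [3] turned this requirement into an assumption, the $(1+\alpha,\epsilon)$-property, now usually called approximation stability. They showed that it allows accurate clustering even when a $(1+\alpha)$-approximation is NP-hard to find.

For the min-sum objective, which charges for all distances inside clusters, the general result is due to Balcan and Braverman [4]. Given the optimal value, their algorithm has error $O(\epsilon/\alpha)$. Without the value, it reaches this error with a list of $O(\log\log n)$ clusterings, or with one clustering when $k\le\log n/\log\log n$. They obtain error $O(\epsilon)$ when *every* target cluster has more than $100\epsilon n/\alpha^2$ points.

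The assumption itself promises error $\epsilon$, whereas the bound $O(\epsilon/\alpha)$ says nothing once $\alpha$ is comparable to $\epsilon$. Whether this loss is inherent is asked in [3]. We show when it can be removed for min-sum, and that in general it cannot.

### 1.1 Our Results

Our main result (Theorems 9 and 10) is the following. Fix $\alpha$, $\eta$ and $t$, and suppose that some $t$ target clusters together contain at least $(\epsilon+\eta)n$ points. Then in polynomial time we output $O(\log\log n)$ clusterings, one of which has error $\epsilon+\eta$. Given the optimal value to within a factor of two, a list of constant length suffices. The algorithm is not told $\epsilon$. There is no restriction on $k$, and most points may lie in tiny clusters. Taking $t=1$ and $\eta=\delta\epsilon$ gives the statement in the abstract.

We next show (Theorem 12) that one clustering of error $\epsilon$ can be found, without the optimal value, if only a constant number of target clusters fit into $\epsilon n$ points. Here $\epsilon$ may tend to zero and $k$ may grow with $n$. For fixed $\alpha$ this improves both the hypothesis and the conclusion of the large-cluster theorem of [4].

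Finally, we prove that neither the list nor the large cluster can be dropped from the main result (Theorems 15 and 17). The table shows the resulting polynomial-time error bounds, for fixed $\delta$ and small fixed $\epsilon\le\alpha$, when the optimal value is known to within a factor of two. The $O(\epsilon/\alpha)$ upper bounds are those of [4].

| Target clustering | One output | List |
|---|---|---|
| all but $O(1)$ clusters exceed $\epsilon n$ points | $\epsilon$ | $\epsilon$ |
| some cluster has at least $(1+\delta)\epsilon n$ points | $\Theta(\epsilon/\alpha)$ | $(1+\delta)\epsilon$ |
| some cluster has at least $(1-\delta)\epsilon n$ points | $\Theta(\epsilon/\alpha)$ | $\Theta(\epsilon/\alpha)$ |

The better accuracy has a price in running time. The constants in Theorems 9 and 10 are extremely large, and the exponent in Theorem 12 depends on $\alpha$. The algorithm of [4] has neither drawback.

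### 1.2 Related Work

**Work on approximation algorithms:** For general $k$, metric min-sum has a polylogarithmic approximation [6], later improved to $O(\log n)$ [7]. For constant $k$ there is an approximation scheme [9], and a recent one runs in time $n^{1+o(1)}2^{2^{O(k\log(k/\alpha))}}$ [14]. These schemes give error $\epsilon$ on stable instances, but only for very small $k$.

**Other work on stable instances:** Awasthi, Blum and Sheffet [2] achieve error $\epsilon$ for $k$-median and Euclidean $k$-means when all target clusters exceed $\epsilon n$ points. They observe that losing a cluster must then be expensive, and they give an approximation scheme under that condition. We borrow this observation and their distinction between cheap and expensive clusters. Their route is not available for min-sum, which remains APX-hard even when losing a cluster is very expensive (Lemma 14). Stable min-sum instances have also been studied with few distance queries [16] and under perturbation resilience [5].

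**Sources of our tools:** The matching argument in Lemma 5, and the greedy covering by mutual balls in Algorithm 1, are adapted from [4]. We use them at a different distance scale. Treating the central part of a cluster as a dense problem follows [9], and we do it with weak regularity [10]. Assigning points by a flow computation goes back to [12], and improving approximately correct labels is studied for squared Euclidean min-sum in [13]. Theorem 17 is a stability-preserving reduction in the spirit of [11], with padding by isolated points as in [3].

## 2 Definitions and Preliminaries

The input is a set $S$ of $n$ points, an integer $k\le n$, and a distance function $d$ satisfying the triangle inequality. Distinct points may be at distance zero. We write $\mathrm B(x,r)$ for the closed ball in $S$. A function applied to sets is summed over them, so $d(X,Y)=\sum_{x\in X,y\in Y}d(x,y)$.

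A $k$-clustering $\mathcal C$ is a partition of $S$ into $k$ possibly empty sets $C_i$. Its cost is
$$\Phi(\mathcal C)=\sum_i\phi(C_i),\qquad \phi(X)=d(X,X),$$
and OPT is the minimum cost. The distance between two clusterings is the fraction of points misplaced under the best matching of their clusters, with empty clusters added if needed. This distance is a metric. Two clusterings are $\epsilon$-*close* if their distance is less than $\epsilon$, and a clustering has *error* $\epsilon$ if it is $\epsilon$-close to the target $k$-clustering.

**Definition 1** *An instance has the $(1+\alpha,\epsilon)$-property if every $k$-clustering of cost at most $(1+\alpha)\mathrm{OPT}$ has error $\epsilon$.*

Throughout, $\alpha,\epsilon\in(0,1]$. We do not assume that the target is optimal. If $\mathrm{OPT}=0$, grouping coincident points gives an optimum, so we assume $\mathrm{OPT}>0$.

We fix an optimal clustering $\mathcal C^*$ without empty clusters. For $C\in\mathcal C^*$, let $z_C\in C$ minimize $d(z_C,C)$, so that $d(z_C,C)\le\phi(C)/|C|$. We call $W$ an *estimate* if $\mathrm{OPT}\le W\le2\,\mathrm{OPT}$.

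Our algorithms use the following two known results.

**Fact 2** ([4, Theorem 11]) *Given $k,\alpha,\epsilon$ and an instance with the $(1+\alpha,\epsilon)$-property, one can compute in polynomial time $O(\log\log n)$ clusterings, one of which has error $O(\epsilon/\alpha)$.*

**Fact 3** (weak regularity [10], deterministic by [1]) *Let $K:M\times M\to[0,b]$ and $\gamma>0$. In time $f(\gamma)\,\mathrm{poly}(|M|)$ one can partition $M$ into $2^{O(1/\gamma^2)}$ parts such that some function $\bar K$, constant on each product of two parts, satisfies $|K(X,X)-\bar K(X,X)|\le\gamma b|M|^2$ for all $X\subseteq M$.*

We will also use a decomposition of the cost. Given a center $c$, put $\rho(x)=d(c,x)$ and $K(x,y)=\rho(x)+\rho(y)-d(x,y)$. Then
$$0\le K(x,y)\le2\min(\rho(x),\rho(y)),\qquad \phi(X)=2|X|\rho(X)-K(X,X).\tag{1}$$

## 3 The Min-sum Clustering Problem

**General overview of our construction.** In [4], stability puts a price on moving a point, and $O(\epsilon n/\alpha)$ points escape the analysis. We instead use the large target clusters to put a price on freeing a whole cluster. Then only a constant number of *clusters* escape. All other optimal clusters are cheap, and any two of them are expensive to merge.

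This does not make them geometrically separated, because a small cluster may surround a much larger one. However, such nested clusters hold few points in total. Ball growing therefore recovers almost all points of the small clusters.

We do not try to recover the large optimal clusters. We divide the region they occupy into a constant number of cells, so that exchanging points within a cell barely affects the cost, and we guess how many points each cluster takes from each cell. The output may itself be very expensive. But it nearly coincides with *some* $(1+\alpha)$-approximation, and Definition 1 applies to that clustering with no loss.

In Sections 3.1 and 3.2, the instance has the $(1+\alpha,\epsilon)$-property, and target clusters $T_1,\dots,T_t$ together contain at least $(\epsilon+\eta)n$ points, where $0<\eta<1$. We assume $n\ge2t/\eta$, since smaller instances can be solved exhaustively. For an estimate $W$, set
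$$t'=t\lceil2/\eta\rceil,\qquad \zeta=\frac{\eta}{2200},\qquad \Lambda=\frac{\alpha W}{4t'},\qquad h=2t'+\frac{4t'}{\alpha\zeta^2}.$$

### 3.1 Properties of Min-Sum Clustering

**Lemma 4** *Every $k$-clustering of cost at most $(1+\alpha)\mathrm{OPT}$ has fewer than $t'$ empty clusters.*

**Proof:** Suppose one has at least $t'$ empty clusters. Let $r=\lceil2/\eta\rceil$ and $b_i=\lceil|T_i|/r\rceil$. While some cluster contains more than $b_i$ points of some $T_i$, move $b_i$ of these points to an empty cluster. No point moves twice, so there are at most $r$ steps for each $i$, and the empty clusters suffice. The cost does not increase.

Under any matching with the target, the result misplaces at least
$$\sum_i(|T_i|-b_i)\ge(\epsilon+\eta)n-n/r-t\ge\epsilon n$$
points. This contradicts Definition 1. ■

**Note:** The splitting can be continued until no cluster is empty. So it is enough to assume Definition 1 for clusterings with $k$ nonempty clusters.

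**Lemma 5** *One can mark at most $h$ clusters of $\mathcal C^*$ so that every unmarked $C$ has $\phi(C)\le\zeta^2\Lambda$, and every two distinct unmarked $C,C'$ have $d(C,C')>\Lambda$.*

**Proof:** Take a maximal collection of disjoint pairs of clusters with $d(C,C')\le\Lambda$. Merging $t'$ such pairs would add at most $2t'\Lambda\le\alpha\mathrm{OPT}$ to the cost and leave $t'$ clusters empty. By Lemma 4 there are fewer than $t'$ pairs. Mark their members. Also mark the clusters with $\phi(C)>\zeta^2\Lambda$, of which there are at most $W/(\zeta^2\Lambda)=4t'/(\alpha\zeta^2)$. ■

We call the unmarked clusters *ordinary*. For an ordinary $C$, let $r_C=\zeta\Lambda/|C|^2$, and define its *core* and *halo* by
$$G_C=C\cap\mathrm B(z_C,r_C),\qquad H_C=\mathrm B(z_C,33r_C).$$
Since $d(z_C,C)\le\zeta^2\Lambda/|C|$, Markov's inequality gives $|C\setminus G_C|\le\zeta|C|$.

**Lemma 6** *Fix a ball of radius $\Delta$. Let $C\ne C'$ be ordinary clusters whose halos meet this ball and have radius at least $\Delta$. If $|C|\le|C'|$, then $|C|<134\zeta|C'|$.*

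**Proof:** Write $s=|C|$ and $s'=|C'|$. We have $d(z_C,z_{C'})\le33r_C+2\Delta+33r_{C'}\le132r_C$. Therefore
$$\Lambda<d(C,C')\le s'd(z_C,C)+ss'd(z_C,z_{C'})+s\,d(z_{C'},C')\le(2\zeta^2+132\zeta)\Lambda\frac{s'}{s}.\qquad■$$

For $x\in S$, let $s_x$ be the largest integer $s\ge1$ with $|\mathrm B(x,8\zeta\Lambda/s^2)|\ge s$. Define
$$\mathrm B_x=\mathrm B(x,8\zeta\Lambda/s_x^2),\qquad \tilde{\mathrm B}_x=\{y\in\mathrm B_x:x\in\mathrm B_y\}.$$

**Lemma 7** *If $C$ is ordinary and $|H_C|\le2|G_C|$, then $G_C\subseteq\mathrm B_x\subseteq H_C$ for every $x\in G_C$.*

**Proof:** The ball $\mathrm B(x,2r_C)$ contains $G_C$, so $s_x\ge|G_C|\ge|C|/2$. Hence $\mathrm B_x$ has radius at most $32r_C$ and lies in $H_C$. It follows that $s_x\le|H_C|\le2|C|$. So the radius of $\mathrm B_x$ is at least $2r_C$. ■

The last property does not use stability. It says that the quadratic term in (1) is controlled by a bounded number of counts.

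**Lemma 8** *Let $c\in S$, $s\ge1$, $V>0$, $\xi\in(0,1)$, $L\ge1$, and $N\subseteq S$ with $|N|\le Ls$. Put $\rho=d(c,\cdot)$ and $r=V/s^2$. In time $f(L/\xi)\,\mathrm{poly}(n)$ one can compute a family $\mathcal P$ of $2^{O((L/\xi)^4)}$ disjoint sets with the following property. Suppose that*

*(a) $|C|\le s$, $\ s\rho(C)\le V$, and $C\setminus\mathrm B(c,\xi r)\subseteq N$;*

*(b) $|X|=|C|$, and $\sum_{P\in\mathcal P}\max(0,|C\cap P|-|X\cap P|)\le\xi s$.*

*Then $\phi(X)-\phi(C)\le2|C|(\rho(X)-\rho(C))+14\xi V$.*

**Proof:** On $M=N\cap\mathrm B(c,r/\xi)$ we have $K\le2r/\xi$. Let $\mathcal P$ be the partition of $M$ given by Fact 3 with $\gamma=\xi^2/(2L^2)$. Its error is at most $\gamma(2r/\xi)L^2s^2=\xi V$.

Choose $C_0\subseteq C\cap M$ and $X_0\subseteq X\cap M$, each having $\min(|C\cap P|,|X\cap P|)$ points in every $P\in\mathcal P$. Then $\bar K(X_0,X_0)=\bar K(C_0,C_0)$. Since $K\ge0$,
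$$K(X,X)\ge K(X_0,X_0)\ge K(C_0,C_0)-2\xi V.$$

At most $\xi s$ points of $C$ lie outside $\mathrm B(c,r/\xi)$, by Markov's inequality. At most $\xi s$ points of $C\setminus C_0$ lie in $M$, by (b). All other points of $C\setminus C_0$ have $\rho\le\xi r$, by (a). So (1) gives
$$K(C\setminus C_0,C)\le2\xi s\cdot2\rho(C)+2\xi r s^2\le6\xi V.$$
Thus $K(C,C)\le K(C_0,C_0)+12\xi V\le K(X,X)+14\xi V$, and (1) completes the proof. ■

### 3.2 Algorithm for Min-Sum Clustering

We first assume that an estimate is given, and remove this assumption in Theorem 10.

---

**Algorithm 1** List Min-Sum Algorithm

**Input:** $(S,d)$, $k$, $W$, $\alpha$, $\eta$, $t$.

For each $\sigma=(\zeta/h)^{4^j}$ with $0\le j<\lceil1/\zeta\rceil$, set $V=5W/\sigma^2$, $r=V/n^2$ and $\xi=\sigma^4$, and do the following.

1. Let $r_0=2W/(\sigma n)^2$. Choose a maximal family of disjoint balls of radius $r_0$, each containing at least $\sigma n/2$ points. Call their centers *hubs*. Let $Z$ be the union of the balls $\mathrm B(c,r/\xi)$ over all hubs $c$.
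2. For each hub $c$, compute the family $\mathcal P_c$ of Lemma 8 with $s=n$, $N=S$ and $L=1$. Divide $Z$ into *cells*. Two points share a cell if, for every hub $c$:
   - they lie in the same member of $\mathcal P_c$, or both lie in none; and
   - they are both outside $\mathrm B(c,r/\xi)$, or both inside it with the same value of $\lfloor d(c,\cdot)/(\xi r)\rfloor$.

   Let $p$ be the number of cells.
3. Partition $S\setminus Z$ greedily. Repeatedly choose $v\in S$ for which $\tilde{\mathrm B}_v\setminus Z$ has the most unassigned points, and make these points a part.
4. Consider every table $(n_{iQ})$, indexed by labels $1\le i\le1/\sigma$ and cells $Q$, with entries in $\{\lceil a\zeta\sigma n/p\rceil:a=0,1,\dots,\lfloor p/(\zeta\sigma)\rfloor\}$ and with $\sum_in_{iQ}\le|Q|$ for all $Q$. For each table:
   - In each cell $Q$, choose arbitrary disjoint sets of sizes $n_{iQ}$ and give the $i$th set label $i$.
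   - Add to the parts from Step 3 one part for each label and one for the unlabeled points of $Z$.
   - Keep the $k$ largest parts, put all other points in the largest, and add this clustering to the list.

**Output:** The list.

---

**Theorem 9** *Suppose that the instance has the $(1+\alpha,\epsilon)$-property, and that some $t$ target clusters together contain at least $(\epsilon+\eta)n$ points. Given an estimate $W$, Algorithm 1 runs in time $F(\alpha,\eta,t)\,\mathrm{poly}(n)$ and outputs at most $F(\alpha,\eta,t)$ clusterings, for a suitable function $F$. One of them has error $\epsilon+\eta$.*

**Proof:** There are at most $2/\sigma$ hubs. So the numbers of cells and tables are bounded in terms of $\alpha,\eta,t$, which gives the bounds on time and length.

The intervals $[\sigma^4n,\sigma n)$ are disjoint for the different values of $\sigma$. Fix a value for which the optimal clusters with size in this interval contain at most $\zeta n$ points. Call an optimal cluster *large* if it has at least $\sigma n$ points, and *small* if it has fewer than $\sigma^4n$. We will use repeatedly that
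$$\sigma\le\zeta/h\le\alpha\zeta^3/(4t').$$

*Locating the large clusters.* Let $C_1,C_2,\dots$ be the large clusters, of which there are at most $1/\sigma$. By Markov's inequality, $\mathrm B(z_{C_i},r_0)$ contains at least half of $C_i$. By maximality, some hub $c_i$ is within distance $2r_0$ of $z_{C_i}$. Hence
$$n\,d(c_i,C_i)\le nW/|C_i|+2r_0n^2\le V.\tag{2}$$
Let $Y=\bigcup_i\big(C_i\cap\mathrm B(c_i,r/\xi)\big)$, a subset of $Z$. By (2), each $C_i$ has at most $\xi n$ points outside $Y$.

*Isolating the small clusters.* Call an ordinary cluster *nested* if its halo meets the halo of another ordinary cluster of at least the same size. Apply Lemma 6 to the ball $H_{C'}$, for an ordinary $C'$. The cluster $C'$ and the clusters nested because of it have sizes that decrease geometrically, with ratio at most $134\zeta\le1/2$. So the latter contain at most $268\zeta|C'|$ points. In total, nested clusters contain at most $268\zeta n$ points.

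The halo of a small ordinary cluster has radius at least
$$\frac{33\zeta\alpha W}{4t'\sigma^8n^2}\ge\frac{5W}{\sigma^6n^2}=\frac r\xi.$$
So Lemma 6 also applies to each ball $\mathrm B(c,r/\xi)$. It shows that the small ordinary clusters whose halos meet $Z$ contain at most $(2/\sigma)\cdot2\sigma^4n\le\zeta n$ points.

Call a small ordinary cluster *isolated* if it is not nested and its halo misses $Z$. The halos of isolated clusters are pairwise disjoint. Let $J_0$ be the set of points that lie neither in $Y$ nor in the core of an isolated cluster. A point of $J_0$ lies in a nested cluster or in one of five groups, each of size at most $\zeta n$:

- the points of large clusters outside $Y$;
- the clusters that are neither large nor small;
- the small marked clusters;
- the small ordinary clusters whose halos meet $Z$;
- the points of ordinary clusters outside their cores.

Thus $|J_0|\le273\zeta n$.

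Call the core of an isolated $C$ *clean* if $|H_C|\le2|G_C|$. For isolated $C$, the sets $H_C\setminus G_C$ are disjoint subsets of $J_0$. So the isolated cores that are not clean contain at most $|J_0|$ points. Consequently $S$ is the disjoint union of $Y$, the clean cores, and a set $J$ with $|J|\le546\zeta n$. Note that $Z\setminus Y=J\cap Z$.

*Analysis of Step 3.* Let $G_C$ be clean. By Lemma 7, $G_C\subseteq\tilde{\mathrm B}_x$ for each $x\in G_C$. Also, if $\tilde{\mathrm B}_v$ contains some $y\in G_C$, then $v\in\mathrm B_y\subseteq H_C$. Since the halos are disjoint, each $\tilde{\mathrm B}_v$ meets at most one clean core.

Let $O_C$ be the first part that meets $G_C$. These parts are distinct for distinct clean cores, and $O_C\setminus G_C\subseteq J\setminus Z$. All of $G_C$ was unassigned when $O_C$ was chosen, so $|O_C|\ge|G_C|$. Summing over clean cores,
$$\sum|G_C\setminus O_C|\le\sum|O_C\setminus G_C|\le|J\setminus Z|.\tag{3}$$

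*Analysis of Step 4.* Some table satisfies
$$|C_i\cap Y\cap Q|-\zeta\sigma n/p\le n_{iQ}\le|C_i\cap Y\cap Q|$$
for all large $C_i$ and all cells $Q$, and is zero on the remaining labels. It labels at least $|Y|-\zeta n$ points. At most $|J\cap Z|$ of them lie outside $Y$. So at most $\zeta n+|J\cap Z|$ points of $Y$ are unlabeled.

We now define a clustering $\mathcal C'$ for the analysis. Start from $\mathcal C^*$. In each cell $Q$, redistribute $Y\cap Q$ among the large clusters so that each keeps its number of points of $Y\cap Q$, and every point of $Y\cap Q$ labeled $i$ goes to cluster $i$. This is possible because $n_{iQ}\le|C_i\cap Y\cap Q|$. Leave all other points in place.

The new cluster $C_i'$ has the same size as $C_i$, and the same count in each member of $\mathcal P_{c_i}$. Every cell meeting $C_i\cap Y$ lies in $\mathrm B(c_i,r/\xi)$, so $d(c_i,C_i')\le d(c_i,C_i)+n\xi r$. By (2) and Lemma 8,
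$$\phi(C_i')-\phi(C_i)\le2n^2\xi r+14\xi V=16\xi V=80\sigma^2W.$$
Hence $\Phi(\mathcal C')\le\mathrm{OPT}+80\sigma W\le(1+\alpha)\mathrm{OPT}$, and $\mathcal C'$ has error $\epsilon$.

Match label $i$ with $C_i'$, and $O_C$ with $C$. Before the cut to $k$ parts, a misplaced point is an unlabeled point of $Y$, a point counted in (3), or a point of $J$. So the number $e$ of misplaced points is at most $2|J|+\zeta n\le1093\zeta n$.

The matched parts, at most $k$ in number, contain at least $n-e$ points. Hence so do the $k$ largest parts, and the cut moves at most $e$ points. The output is therefore at distance at most $2186\zeta<\eta$ from $\mathcal C'$. ■

**Theorem 10** *Fix $\alpha$, $\eta$ and $t$. Under the hypotheses of Theorem 9, and with no knowledge of OPT or $\epsilon$, we can compute in polynomial time a list of $O(\log\log n)$ clusterings, one of which has error $\epsilon+\eta$.*

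**Proof:** The algorithm of [6] approximates OPT within a factor $O(\log^2n)$ in polynomial time. Repeatedly halving its value gives $O(\log\log n)$ numbers, one of which is an estimate. Run Algorithm 1 with each of them. ■

**Note:** If $\epsilon$ is known, we can append the list of Fact 2. The combined list then keeps the guarantee of [4] on instances with no large cluster.

### 3.3 The Case of Few Small Clusters

We now find an actual $(1+\alpha)$-approximation, which removes the need for a list. The additional ingredient is that the cost of a cluster is almost linear once most of its points are known. For $0<\mu\le1/10$, say that $X$ is *near* $A$ if both $|X\setminus A|$ and $|A\setminus X|$ are at most $\mu|A|$.

**Lemma 11** *Let $A\neq\emptyset$, and let $c$ be the center of a ball of smallest radius containing more than half of $A$. Put $\rho=d(c,\cdot)$ and $\ell(x)=2(d(x,A)-\rho(A))$. For all $X,Y$ near $A$:*

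*(a) $|X|\rho(X)\le9\phi(X)$;*

*(b) $\phi(X)-\phi(Y)\le\ell(X)-\ell(Y)+100\mu(\phi(X)+\phi(Y))$.*

**Proof:** Let $a=|A|$ and $\bar r=\phi(X)/|X|^2$. Choose $z\in X$ with $d(z,X)\le|X|\bar r$. At most $|X|/4$ points of $X$ lie outside $\mathrm B(z,4\bar r)$. So this ball contains at least $(1-\mu)a-(1+\mu)a/4>a/2$ points of $A$. Then $\mathrm B(c,4\bar r)$ also contains more than half of $A$, and the two balls meet. Thus $d(c,z)\le8\bar r$ and $\rho(X)\le9|X|\bar r$, which is (a).

For (b), note that $\ell(x)=2a\rho(x)-2K(x,A)$. Extend $K$ bilinearly. By (1), the quantity $\phi(X)-\phi(Y)-\ell(X)+\ell(Y)$ equals
$$2(|X|-a)\rho(X)-2(|Y|-a)\rho(Y)-K(1_X-1_Y,\;1_X+1_Y-2\cdot1_A).$$
The second argument of $K$ has $\ell_1$-norm at most $4\mu a$, and $0\le K(x,y)\le2\rho(x)$. So the expression is at most $10\mu a(\rho(X)+\rho(Y))$. Finally, (a) gives $a\rho(X)\le10\phi(X)$, and likewise for $Y$. ■

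**Theorem 12** *Suppose that the instance has the $(1+\alpha,\epsilon)$-property, and that any $q+1$ target clusters together contain more than $\epsilon n$ points. Given only $(S,d)$, $k$, $\alpha$ and $q$, we can find a clustering of cost at most $(1+\alpha)\mathrm{OPT}$, and hence of error $\epsilon$, in time $f(\alpha,q)\,n^{O((q+1)^2/\alpha^5)}$.*

**Proof:** The algorithm tries all values of the quantities guessed below and returns the cheapest clustering found. We analyze the correct guesses.

Guess $m=\lceil\epsilon n\rceil$. The instance has the $(1+\alpha,m/n)$-property. Guess an estimate $W$ among the numbers $2^jd(x,y)$ with $0\le j\le\lceil2\log_2n\rceil$. One exists, because OPT lies between the largest distance inside an optimal cluster and $n^2$ times that distance.

We will use the following observation twice:
$$\text{optimal clusters of total size at most }bm\text{ number at most }(b+2)(q+1).\tag{4}$$
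Indeed, the target clusters matched with them contain at most $(b+1)m$ points, and any $q+1$ target clusters contain at least $m$.

*Regular and special clusters.* Guess the accurate clustering $(A_1,\dots,A_k)$ in the list of Fact 2. Number the optimal clusters $C_1,\dots,C_k$ so that $\sum_j|A_j\triangle C_j|=O(m/\alpha)$. Let $\mu=\alpha/600$. Call $j$ *special* if $|A_j\triangle C_j|>\mu|A_j|$, and *regular* otherwise.

A special $j$ has $|C_j|\le(1+1/\mu)|A_j\triangle C_j|$. So the special clusters have total size $O(m/\alpha^2)$, and by (4) they number at most some $h'=O((q+1)/\alpha^2)$. Put $\xi=\alpha/(100h')$.

Guess the special indices. For each of them, guess $s_j=|C_j|$ and $c_j=z_{C_j}$. For regular $j$, let $s_j=(1+\mu)|A_j|$, and take $c_j$ and $\ell_j$ from Lemma 11 applied to $A_j$. With $\rho_j=d(c_j,\cdot)$, every $j$ satisfies
$$|C_j|\le s_j\le2|C_j|,\qquad|C_j|\rho_j(C_j)\le9\phi(C_j).\tag{5}$$

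*Preparing Lemma 8.* Skip this step if no index is special. Let $s^*=O(m/\alpha^2)$ be the largest size of a special cluster. Put $\theta=\xi W/(4s^*)$ and $b_j=\theta\lfloor\rho_j(C_j)/\theta\rfloor$.

By (5), the clusters with $b_j\ne0$ have total size at most $9W/\theta=36s^*/\xi$. By (4) there are $O((q+1)^2/\alpha^5)$ of them. Each $b_j/\theta$ is an integer at most $36n/\xi$. We can therefore guess all the $b_j$ and compute
$$u(x)=\min_j\big(s_j\rho_j(x)+b_j\big).$$
Bounding $u(x)$ by the term of the optimal cluster of $x$, we get $u(S)\le27W$ from (5).

Let $i$ be special and $x\in C_i$. Moving $x$ cannot improve $\mathcal C^*$, so for every $j$,
$$d(x,C_i)\le d(x,C_j)\le|C_j|\rho_j(x)+\rho_j(C_j).$$
Hence $d(x,C_i)\le u(x)+\theta$. On the other hand, $s_i\rho_i(x)\le d(x,C_i)+d(c_i,C_i)\le2d(x,C_i)$. Consequently every $x\in C_i$ with $\rho_i(x)>\xi W/s_i^2$ belongs to
$$N_i=\{x\in S:u(x)\ge\xi W/(4s_i)\},$$
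and $|N_i|\le108s_i/\xi$. So $C_i$ satisfies condition (a) of Lemma 8 with $c=c_i$, $s=s_i$, $V=W$, $N=N_i$ and $L=108/\xi$.

Compute the corresponding family $\mathcal P_i$. For each $P\in\mathcal P_i$, guess an integer $n_{iP}$ with
$$|C_i\cap P|-\xi s_i/|\mathcal P_i|\le n_{iP}\le|C_i\cap P|.$$
It suffices to try ceilings of multiples of $\xi s_i/|\mathcal P_i|$. So the number of these guesses depends only on $\alpha$ and $q$.

*The assignment.* Find a clustering $\mathcal X=(X_1,\dots,X_k)$ that minimizes
$$\sum_{j\text{ regular}}\ell_j(X_j)+\sum_{i\text{ special}}2s_i\rho_i(X_i)$$
subject to two kinds of constraints:

- for regular $j$, the set $X_j$ is near $A_j$;
- for special $i$, $|X_i|=s_i$ and $|X_i\cap P|\ge n_{iP}$ for all $P\in\mathcal P_i$.

For each cluster, the constraints bound its intersections with disjoint groups of points, and possibly its size. This is an integral min-cost flow problem, in which each point sends one unit through a (cluster, group) node to a cluster node.

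The clustering $\mathcal C^*$ is feasible. So the linear terms in Lemmas 8 and 11(b) sum to at most zero, and
$$\Phi(\mathcal X)-\mathrm{OPT}\le\frac\alpha6\big(\Phi(\mathcal X)+\mathrm{OPT}\big)+14h'\xi W.$$
The last term is at most $0.28\alpha\,\mathrm{OPT}$. Since $\alpha\le1$, rearranging gives $\Phi(\mathcal X)\le(1+\alpha)\mathrm{OPT}$. ■

**Note:** The hypothesis holds if at most $q$ target clusters have size at most $\epsilon n$. It also holds if every target cluster has more than $\epsilon n/(q+1)$ points. When $\epsilon$ and $q$ are both fixed, $k$ is bounded and [9] already applies. The new range for Theorem 12 is $\epsilon=o(1)$.

## 4 Lower Bounds

### 4.1 The Single Output Case

We show that the list in Theorem 9 cannot be replaced by one clustering. In our instances, a tiny hard part decides whether a spare cluster is available for separating two large groups. In this subsection we count each unordered pair once, which halves all costs.

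**Fact 13** ([8]) *There is a constant $g\in(0,1)$ for which the following is NP-hard. Given a cubic graph and a number $\tau$, distinguish whether its minimum vertex cover has size at most $\tau$ or at least $(1+g)\tau$.*

Let the graph have $\nu$ vertices, edge set $E$, and minimum vertex cover size $\mathrm{vc}$. Since $\nu/2\le\mathrm{vc}\le\nu$, we may assume $\nu/2\le\tau\le\nu/(1+g)$. We also assume that $\nu$ is large, and put $a=\nu^3$.

A *group* is a set of coincident points. For each vertex $v$, create groups $A_v,L_v,H_v$ of sizes $a,a,a^4$. For each edge, create one point. The distances are as follows:

- a point of $L_v$ and a point of $H_v$ are at distance $a^{-5}$;
- a point of $A_v$ and a point of $L_v\cup H_v$ are at distance $a^{-3}$;
- an edge point is at distance $1/a$ from all points created for its two endpoints;
- all remaining distances are $2/a$.

The triangle inequality holds. Call this set of points $S_0$, and let $\omega_j$ be its optimal cost with $j$ clusters.

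**Lemma 14** *As $\nu\to\infty$, we have $\omega_{2\nu+1}=o(1)$, $\ \omega_{2\nu}=|E|+\mathrm{vc}\pm o(1)$, and $\omega_{2\nu-1}\ge2a$.*

**Proof:** The clusters $A_v\cup L_v$ and $H_v$, together with one cluster of all edge points, cost at most $(\nu+|E|^2)/a=o(1)$.

For $2\nu$ clusters, modify this solution using a minimum vertex cover. For each $v$ in the cover, move $L_v$ to the cluster of $H_v$, at cost 1. Put each edge point with $A_v$ for an endpoint $v$ in the cover, at cost 1. The total is $|E|+\mathrm{vc}+o(1)\le3\nu$.

For the lower bounds, call the $2\nu$ groups $A_v,H_v$ *pins*. Any two pins $P,P'$ have $d(P,P')\ge2a$. Choose a uniformly random point from each pin, independently. The cost of a clustering is at least $2a$ times the probability that two chosen points share a cluster. This gives $\omega_{2\nu-1}\ge2a$.

In an optimal $2\nu$-clustering, this probability is at most $\gamma=3\nu/(2a)$. Now resample the point of one pin. With probability at least $1-2\gamma$, both selections occupy all $2\nu$ clusters, and then the old and new points share a cluster. So each pin has a *home* cluster containing at least a $1-2\gamma$ fraction of it. The homes are distinct because $(1-2\gamma)^2>\gamma$. Hence every cluster is a home.

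Let $p_v$ be the fraction of $L_v$ in the home of $A_v$. Any other point of $L_v$ pays at least $(1-2\gamma)/a$ to the pin of its cluster. The point of an edge $uv$ pays at least $1-2\gamma+p_u$ in the home of $A_u$, at least $1-2\gamma+p_v$ in the home of $A_v$, and at least $2(1-2\gamma)$ elsewhere. These payments involve distinct pairs, so
$$\omega_{2\nu}\ge(1-2\gamma)\Big(|E|+\sum_v(1-p_v)+\sum_{uv\in E}p_up_v\Big).$$
Pick each vertex independently with probability $1-p_v$, and add an endpoint of every uncovered edge. The result is a vertex cover, so the two sums add up to at least $\mathrm{vc}$. Since $\gamma\nu=o(1)$, the lemma follows. ■

**Theorem 15** *There is a constant $\alpha_0>0$ such that, unless P = NP, the following holds for all fixed $0<\epsilon\le\alpha\le\alpha_0$. No polynomial-time algorithm outputs a single clustering of error $\epsilon/(10\alpha)$ on all instances with the $(1+\alpha,\epsilon)$-property. This remains true if an estimate is given, one target cluster has at least $n/3$ points, and all but $\sqrt n$ points lie in target clusters of size at least $\epsilon n/(5\alpha)$.*

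**Proof:** Let $\alpha_0=g/20$ and $M=|E|+(1+g/2)\tau$, so that $2\nu\le M\le2.5\nu$. Let $N=|S_0|^2$ and $n=\lceil4\alpha N/\epsilon\rceil$. Then $\epsilon n/(5\alpha)\le N\le n/4$.

Add to $S_0$ two groups $U,U'$ of $N$ points each, at distance $M/N^2$ from each other. Add one more group $R$ that brings the total to $n$ points, so $|R|\ge n/3$. Put the three components $S_0$, $U\cup U'$ and $R$ at mutual distance $10\nu$. Set $k=2\nu+3$, and let the target be an optimal clustering.

A clustering of cost below $10\nu$ mixes no components and gives $S_0$ at least $2\nu$ clusters. Only one cluster is spare, so
$$\mathrm{OPT}=\min(M+\omega_{2\nu+1},\ \omega_{2\nu}).$$
By Lemma 14, $3\nu$ is an estimate, and $\alpha\mathrm{OPT}\le0.15g\nu$.

Suppose $\mathrm{vc}\ge(1+g)\tau$. Then $\omega_{2\nu}\ge M+g\nu/4-o(1)$. Every $(1+\alpha)$-approximation must therefore give the spare cluster to $S_0$, and so has $U\cup U'$ and $R$ as clusters. It differs from the target on at most $|S_0|$ points.

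Suppose instead that $\mathrm{vc}\le\tau$. Then $\mathrm{OPT}=\omega_{2\nu}\le M-g\nu/4+o(1)$. Every $(1+\alpha)$-approximation must use two clusters on $U\cup U'$, and it pays at most $\alpha\mathrm{OPT}\le\alpha M$ there. Let $x$ and $y$ be the misplaced fractions of $U$ and $U'$ relative to the partition $\{U,U'\}$, with the clusters ordered so that $x+y\le1$. The payment is
$$M(x+y-2xy)\ge M(x+y)/2.$$
So at most $2\alpha N$ of these points are misplaced, and the target itself misplaces none.

In both cases the $(1+\alpha,\epsilon)$-property holds, since $2\alpha N+|S_0|<4\alpha N\le\epsilon n$. The target also has the stated cluster sizes.

A clustering of error $\epsilon/(10\alpha)$ misplaces fewer than $N/2$ points. In the first case it has a cluster with more than $3N/2$ points of $U\cup U'$, and in the second case it does not. So it decides the problem in Fact 13. ■

### 4.2 The Case of No Large Cluster

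We now show that the threshold $\epsilon n$ in Theorem 9 is sharp. We use the following statement, which was formulated as Hypothesis 1 in [11] and proved by Paradise [15].

**Fact 16** *There are constants $b$ and $\beta>0$, and a randomized polynomial-time reduction from SAT to CNF formulas with at most $b$ variables per clause and at most $b$ clauses per variable, with the following properties.*

*(a) If the input is unsatisfiable, every assignment violates at least a $\beta$ fraction of the clauses.*

*(b) If the input is satisfiable, then with inverse polynomial probability the formula has a unique satisfying assignment, and every assignment differing from it on a $\gamma$ fraction of the variables violates at least a $\beta\gamma$ fraction of the clauses.*

**Theorem 17** *There is a constant $c_1>0$ such that, unless NP = RP, the following holds for all fixed $0<\epsilon\le\alpha\le1/2$ and $0<\delta<1$. No polynomial-time algorithm outputs a list containing a clustering of error $c_1\delta\epsilon/\alpha$ on all instances with the $(1+\alpha,\epsilon)$-property. This remains true if OPT is given and some target cluster has at least $(1-\delta)\epsilon n$ points.*

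**Proof:** Take a formula with $m$ clauses from Fact 16, and let $L=2^b+2b^2+2$.

*Construction.* For each variable and each pair of clauses $c<c'$ containing it, create a *link* consisting of two points $e^0,e^1$. The point $e^i$ stands for the value $i$ in $c$ and for the value $1-i$ in $c'$. Let $l_c\le b^2$ be the number of links of $c$. For each clause $c$, also create:

- a set $A_c$ with one point $a_{c,\psi}$ for each assignment $\psi$ of the variables of $c$ that satisfies $c$;
- a set $D_c$ of $L+1-|A_c|$ points;
- a set $P_c$ of $L-1-l_c$ points.

There are $n_0=2Lm$ points in all. Let $F_{c,\psi}$ consist of $P_c$, the point $a_{c,\psi}$, and the point of each link of $c$ that agrees with $\psi$. Form the graph that is the union of the cliques on the sets $F_{c,\psi}$ and $D_c\cup A_c$. Adjacent points are at distance 1, and other distinct points are at distance 2.

Put $\kappa=2L^3(1+b^2/\beta)$ and $n=\lceil2\kappa\alpha n_0/(\delta\epsilon)\rceil$. Add a group of $\lceil(1-\delta)\epsilon n\rceil$ coincident points, and then $z$ single points to bring the total to $n$. Put the graph, the group and the single points at mutual distance $4mL^2$. Set $k=2m+1+z$.

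*Settled clauses.* A clustering *settles* $c$ if, for some $\psi$, both $F_{c,\psi}$ and $(D_c\cup A_c)\setminus\{a_{c,\psi}\}$ are clusters. Two settled clauses use different points of each common link, so they agree on their common variables. Hence one assignment satisfies all settled clauses.

We claim that $c$ is settled if every point of $D_c\cup P_c$ lies in a cluster that is an $L$-clique. The set $D_c$ together with its neighbors has $L+1$ points. So one cluster contains $D_c$ and all of $A_c$ except one point $a_{c,\psi}$. The set $P_c$ together with its neighbors has fewer than $2L$ points, so a single other cluster contains $P_c$. The two points of a link are not adjacent. To reach size $L$, this cluster must therefore contain $a_{c,\psi}$ and one point of each link of $c$. Being a clique, it equals $F_{c,\psi}$.

*Stability.* Suppose the formula is as in Fact 16(b). The satisfying assignment partitions the graph into $2m$ cliques of size $L$, settling every clause. These cliques, the group and the single points form the target.

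A clustering of cost below $4mL^2$ mixes no components, so it uses at most $2m$ clusters on the graph. Let their sizes be $s_1,\dots,s_{2m}$, allowing zeros. The cost is
$$2mL(L-1)+\sum_ix_i,$$
where $x_i$ is $(s_i-L)^2$ plus the number of ordered pairs of distinct nonadjacent points in cluster $i$. Thus $\mathrm{OPT}=2mL(L-1)$.

A cluster that is not an $L$-clique has $x_i\ge1$ and $s_i\le(L+1)x_i$. So in a $(1+\alpha)$-approximation, at most $2L^3\alpha m$ points of the graph lie in such clusters. By the claim, at most $2L^3\alpha m$ clauses are unsettled.

Extend the values given by the settled clauses to an assignment. There are at most $bm$ variables, so by Fact 16(b) it differs from the satisfying assignment on at most $2L^3\alpha bm/\beta$ of them. Therefore all but $\kappa\alpha m$ clauses have the same two clusters as in the target. At least one point of the added group, and all single points, can also be matched correctly. The number of misplaced points is thus at most
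$$\kappa\alpha n_0+(1-\delta)\epsilon n<\epsilon n.$$
So the instance has the $(1+\alpha,\epsilon)$-property.

*Decoding.* Let $c_1=\beta/(12\kappa L)$. Since $n\le3\kappa\alpha n_0/(\delta\epsilon)$, a clustering of error $c_1\delta\epsilon/\alpha$ misplaces fewer than $\beta m/2$ points. Each misplaced point alters at most two target clusters, so fewer than $\beta m$ clauses are unsettled.

Run the supposed algorithm for its allotted time, giving it the value $2mL(L-1)$. Accept if some listed clustering leaves fewer than $\beta m$ clauses unsettled. A satisfiable input is accepted with inverse polynomial probability. An unsatisfiable input is never accepted, by Fact 16(a). Repetition puts SAT in RP. ■

## 5 Conclusions and Open Questions

One target cluster slightly larger than the error budget $\epsilon n$ is enough to remove the factor $1/\alpha$ from the list guarantee for min-sum, whatever the remaining clusters look like. Below that size the factor is unavoidable. For a single output it is unavoidable even when almost all points lie in large clusters, and it disappears when there are few small clusters.

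We have not tried to optimize the function $F$ in Theorem 9, and it would be useful to know whether it can be made singly exponential in $t/(\alpha\eta)$. We also do not know whether the exponent of $n$ in Theorem 12 can be made independent of $\alpha$ and $q$. Finally, our lower bounds use general metrics, and the situation for Euclidean instances is open.
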